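# When to Aggregate: Minimax-Optimal Channel-Adaptive Triggers for Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Over-the-Air Federated Learning (OTA-FL), stragglers and deep fades force the server to choose between using a biased partial update now and waiting for a better one. Recent frameworks let the channel and client readiness trigger aggregation, but do not determine the best trigger or the accuracy that any trigger can reach. We answer both questions when an observed, nonincreasing random process $\delta_t$ bounds the error after $t$ slots of waiting. Let $J_T=\sum_{t<T}(\sqrt{t+1}-\sqrt t)\,\mathbb E\delta_t$. After $T$ slots, the minimax error is of order $J_T/\sqrt T$ for convex objectives and $J_T^2/T$ for strongly convex ones. Hence an $O(1/T)$ rate is attainable exactly when $J_\infty<\infty$. When $J_T$ is bounded or grows slowly, we also obtain the exact leading constants, which are attained by aggregating when a Gittins index falls below a random threshold. A trigger that uses no channel statistics loses at most a factor of two in time. Overlapping rounds do not improve even the leading constant for general convex objectives, and we determine their benefit for smooth ones.

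## 1. Introduction

OTA-FL uses the superposition property of the wireless channel to add client updates in the air [2]. Clients finish computing at different times, and their channels become usable at different times. A server that waits for everyone is held up by the slowest client. A server that does not wait incurs a bias, because late clients may hold different data.

Fatima et al. [1] proposed CHARGE-FL, in which channel conditions, readiness or application events trigger aggregation, and partial updates are rescaled. They state an $O(1/T)$ bound in the number of iterations, for an objective whose weights depend on client progress, and leave the aggregation time as a tunable parameter. Other designs adapt the aggregation period [3], select the clients to wait for [4], or correct the bias caused by fading [5]. Lower bounds are known for noisy uplinks [6, 7], fixed dependency graphs [8] and fixed computation times [9]. They do not cover a server that chooses when to stop collecting a possibly biased update.

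The closest earlier work is on simulation. Multilevel Monte Carlo [10] and randomized truncation [11, 12] remove bias by occasionally running a computation for longer. Both have been combined with stochastic gradient descent (SGD) [13, 14]. For deterministic error levels, the best truncation law within this family of estimators is known [12, 15]. We use the same family. To our knowledge, it was not known to be minimax optimal among all optimization protocols, with the exact constant, even for deterministic error levels.

**Contributions:** We propose RITA-FL (Randomized Index-Triggered Aggregation) and prove matching lower bounds.

- We find the optimal channel-adaptive trigger, and a statistics-free trigger whose loss factor of two is best possible (Theorem 1).
- We determine the minimax error at every horizon up to universal constants, and its exact asymptotic constant (Theorems 2 and 3). The lower bounds allow arbitrary data-dependent triggers and update rules.
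- We determine what overlapping rounds can gain (Theorems 2 and 4).

The index comes from Gittins [16] and Bank and El Karoui [17]. The statistics-free rule follows the balancing idea of rent-or-buy algorithms [18]. Our main lower bound modifies Nemirovski's construction [19, 8] so that each affine piece shares its slowly delivered directions with later pieces.

## 2. System Model

A server has $T$ time slots to minimize a convex objective $F$ over a known compact convex set $\Theta\subset\mathbb R^d$. A round starts when it broadcasts a model $\theta\in\Theta$.

After $t$ slots of the round, the server has observed states $H_1,\dots,H_t$, such as channel gains and readiness reports, with values in a standard Borel space. They generate $\mathcal F_t$, and $\mathcal F_0$ is trivial. The server also holds a partial aggregate $\hat g_t$, with $\hat g_0=0$. The complete aggregate $g$ may never be observed. Each round uses fresh independent randomness, and the law of $(H_t)$ does not depend on $\theta$.

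Fix an adapted process $D_0\ge D_1\ge\dots\ge0$ with $D_0>0$. An uplink is *admissible* if, for every $\theta$ and $t\ge0$,

$$\mathbb E g\in\partial F(\theta),\qquad \mathbb E\big[\|g-\hat g_t\|^2\mid\mathcal F_t\big]\le D_t. \tag{1}$$

Partial aggregates may be biased, and the data may be correlated with the states. We write

$$\delta_t=\sqrt{D_t},\qquad \beta_t=\mathbb E\delta_t,\qquad J_n=\sum_{t=0}^{n-1}\beta_t\big(\sqrt{t+1}-\sqrt t\big).$$

A *protocol with concurrency $M$* keeps at most $M$ rounds open in each slot and sees all their states and partial aggregates. It opens rounds, closes rounds and selects its output $\hat\theta\in\Theta$ by arbitrary randomized rules. Event-triggered synchronous training has $M=1$. Larger $M$ permits pipelining and the use of late updates.

**Fading Channels:** Suppose each round draws $N$ clients, whose gradients have norm at most $G$ and an unbiased average. Client $k$ transmits with channel inversion in the first slot $X_k<\infty$ in which it is ready and its gain exceeds a threshold. Each slot with a transmission adds independent zero-mean noise of energy $\sigma^2$ to the running aggregate. If $q_t$ is the fraction of clients not yet heard, then (1) holds with

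$$D_t=G^2q_t^2+\sigma^2Nq_t, \tag{2}$$

however the latencies $X_k$ are correlated with the data.

### 2.1. Randomized Triggers and Reweighting

Fix a cap $n\ge1$ on the round length, and let $\zeta$ be the smaller of $n$ and the first $t$ with $D_t=0$. A *weight sequence* is $0=\lambda_0<\lambda_1\le\dots\le\lambda_\zeta<\infty$, where $\lambda_t$ is $\mathcal F_{t-1}$-measurable. The server draws $U$ uniformly from $(0,1)$, aggregates at time $\tau$, and forms $Z$:

$$\tau=\max\{t\le\zeta:U\lambda_t\le\lambda_1\},\qquad Z=\sum_{t=1}^{\tau}\frac{\lambda_t}{\lambda_1}(\hat g_t-\hat g_{t-1}). \tag{3}$$

The weights act on the superposed signal of each slot, so no individual update is needed. Define the waiting cost and the variance cost

$$W=\mathbb E\sum_{t=1}^{\zeta}\frac1{\lambda_t},\qquad V=\mathbb E\sum_{t=0}^{\zeta-1}D_t(\lambda_{t+1}-\lambda_t).$$

The following lemma adapts the variance formula of [12] to state-dependent weights.

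**Lemma 1.** *If $V<\infty$, then $\mathbb E\tau=\lambda_1W$, $\|\mathbb EZ-\mathbb Eg\|\le\beta_n$, and*

$$\sqrt{\mathbb E\tau\cdot\mathbb E\|Z\|^2}\le\sqrt W\Big(\sqrt V+\sqrt{\mathbb E[\lambda_\zeta D_n]}\Big).$$

**Scheme I (index trigger):** Define $\gamma_{n-1},\dots,\gamma_0$ backwards, letting $\gamma_t\ge0$ be the $\mathcal F_t$-measurable solution of

$$\mathbb E\Big[\sum_{u=t+1}^{n}\min_{t\le s<u}\gamma_s\,\Big|\,\mathcal F_t\Big]=D_t. \tag{4}$$

The left side is continuous and strictly increasing in $\gamma_t$, and lies between $\gamma_t$ and $(n-t)\gamma_t$. Thus the solution is unique, and $D_t/n\le\gamma_t\le D_t$. Equation (4) is the representation [17] of a Gittins index. Here the index is the best expected reduction of squared error per slot of further waiting, with the error counted as zero at the cap. Set

$$c_u=\min_{s<u}\sqrt{\gamma_s},\qquad \lambda_u=1/c_u\quad(u\le\zeta),\qquad \Lambda_n=\mathbb E\sum_{u=1}^n c_u. \tag{5}$$

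The server therefore aggregates as soon as $\gamma_t<U^2\gamma_0$, or at the cap.

**Scheme II (statistics-free trigger):** Set $A_t=\sum_{s<t}1/D_s$ and $\lambda_t=\sqrt{2A_t}$. The server aggregates as soon as $\sum_{s=0}^{t}D_0/D_s>U^{-2}$, or at the cap. This trigger uses only the error bounds observed in the current round.

> **Algorithm 1: RITA-FL (with Scheme I or II)**
>
> **Input:** cap $n$, step sizes $\eta_r$, initial model $\theta_1$.
>
> **For** $r=1,2,\dots$ until time runs out:
> 1. Broadcast $\theta_r$ and draw a fresh $U$.
> 2. Collect the superposed signals until the trigger fires, and form $Z_r$ by (3).
> 3. Set $\theta_{r+1}=\mathrm{Proj}_\Theta(\theta_r-\eta_rZ_r)$.
>
> **Output:** the average, over slots, of the model in force. Appendix E gives the variants for strongly convex objectives.

## 3. Convergence Analysis and Discussions

Let $\theta^*$ minimize $F$ on $\Theta$. Each result below states which of these assumptions it uses.

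**[AS1]** $F$ is convex, and $\Theta$ is the centered ball of radius $B$.

**[AS2]** $F$ is $L$-smooth and $\mu$-strongly convex, with $L\ge\mu>0$.

**[AS3]** $\sqrt n\,\beta_n=o(J_n)$ as $n\to\infty$.

AS3 is needed only for exact constants. It holds whenever $J_\infty<\infty$, and also when $\beta_t\asymp t^{-1/2}$. All proofs are in the Appendix.

**Theorem 1 (optimal trigger).**

*(a) Every weight sequence has $WV\ge\Lambda_n^2$, and Scheme I has $W=V=\Lambda_n$. Moreover, $\Lambda_n$ is the maximum of $\mathbb E\sum_{u\le n}a_u$ over random $a_u\ge0$ satisfying*

$$\mathbb E\Big[\sum_{u=t+1}^{n}a_u^2\,\Big|\,\mathcal F_t\Big]\le D_t\qquad(0\le t<n). \tag{6}$$

*(b) $J_n\le\Lambda_n\le2J_n$. For $n\le T$, we have $\Lambda_n\le\Lambda_T\le\Lambda_n+\sqrt T\beta_n$.*

*(c) Scheme II has $W,V\le\sqrt2\,\Lambda_n$. No rule that observes only the past of $D$ achieves $WV\le(2-\varepsilon)\Lambda_n^2$ for all $n$ and all state processes, for any $\varepsilon>0$.*

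Theorem 1 compares triggers of the form (3). The next results compare them with all protocols.

Let $\mathcal R_T^M$ be the minimax value of $\mathbb EF(\hat\theta)-F(\theta^*)$ under AS1. The infimum is over protocols with concurrency $M$, and the supremum is over objectives and admissible uplinks. We then take the supremum over $d$. Protocols know the law of the states and of $D$.

**Theorem 2 (convex objectives).** *For all $T,M\ge1$,*

$$\frac{BJ_T}{\sqrt{2T}}\le\mathcal R_T^M\le\frac{9BJ_T}{\sqrt T}.$$

*Under AS3, uniformly in $M$,*

$$\mathcal R_T^M=(1+o(1))\,\frac{B\Lambda_T}{\sqrt T}.$$

*Scheme I attains both upper bounds with $M=1$. If $D$ is deterministic, the lower bounds hold even for deterministic uplinks with $g=\nabla F(\theta)$.*

Thus one round at a time, ended by the index trigger, is asymptotically as good as any number of overlapping rounds.

Let $\mathcal S_T$ be the minimax value of $\mathbb E\|\hat\theta-\theta^*\|^2$ under AS2 with $M=1$, maximized over $d$ and $\Theta$.

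**Theorem 3 (strongly convex objectives).** *For all $T\ge1$,*

$$\frac{J_T^2}{54\,\mu^2T}\le\mathcal S_T\le\frac{768\,J_T^2}{\mu^2T},$$

*and the minimax optimality gap is within universal constants of $J_T^2/(\mu T)$. Under AS3,*

$$\mathcal S_T=(1+o(1))\,\frac{\Lambda_T^2}{\mu^2T}.$$

In particular, an $O(1/T)$ rate in elapsed time can be guaranteed if and only if $\sum_{t\ge1}\mathbb E\delta_t/\sqrt t<\infty$. With Scheme II, the asymptotic upper bounds in Theorems 2 and 3 hold with $\sqrt2\,\Lambda_T$ in place of $\Lambda_T$. The remaining tuning parameters may still depend on the statistics.

For smooth objectives, overlapping rounds can help. Let $\mathcal R_T^M(L)$ be $\mathcal R_T^M$ restricted to $L$-smooth objectives.

**Theorem 4 (the value of overlap).** *Put $K_\ell=\sqrt\ell\,\beta_\ell+J_T-J_\ell$. For all $T\ge1$ and $L>0$, up to universal constants,*

$$\inf_M\mathcal R_T^M(L)\asymp\min_{0\le\ell\le T}\Big\{\frac{LB^2\ell^2}{T^2}+\frac{BK_\ell}{\sqrt T}\Big\}.$$

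The quantity $K_\ell$ is $J_T$ with every $\beta_t$ capped at $\beta_\ell$. Smoothness and overlap therefore remove the errors that resolve within $\ell$ slots, at the price $LB^2\ell^2/T^2$. The slower errors keep their full cost.

## 4. Examples and Discussion

The results in this section are analytical consequences of the theorems.

### 4.1. Varying the latency tail

Consider (2) with fixed $N,G,\sigma$. Since $Nq_t$ is an integer, $Gq_t\le\delta_t\le(G+\sigma N)q_t$. Hence

$$J_T\asymp\frac1N\sum_{k=1}^N\mathbb E\sqrt{\min(X_k,T)}.$$

For uplinks obeying this error bound, the $O(1/T)$ rate is attainable exactly when the latencies have a finite half moment. Their mean may be infinite.

### 4.2. Varying the channel knowledge

Suppose $\Pr(X_k>t)\asymp t^{-a}$. If only the unconditional error bound $\mathbb ED_t\asymp t^{-a}$ is available, Theorem 3 applies with trivial states and $\beta_t\asymp t^{-a/2}$. The orders of $\mathcal S_T$ are as follows.

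| Tail exponent | States observed | Unconditional bound only |
|---|---|---|
| $a>1$ | $1/T$ | $1/T$ |
| $a=1$ | $1/T$ | $\ln^2T/T$ |
| $1/2<a<1$ | $1/T$ | $T^{-a}$ |
| $a=1/2$ | $\ln^2T/T$ | $T^{-1/2}$ |
| $0<a<1/2$ | $T^{-2a}$ | $T^{-a}$ |

State information can therefore improve the rate polynomially. A latency proportional to $1/|h|^2$, for a quasi-static Rayleigh gain $h$, has $a=1$.

### 4.3. Fixed deadlines

Let $D_t=\sigma^2/(t+1)$. Using $a_u^2=D_{u-1}-D_u$ and $\lambda_t=t/\sigma$ in Theorem 1(a) gives $\Lambda_T\sim\sigma\ln T$. By Theorem 2, accuracy $\varepsilon$ requires

$$T\sim4\sigma^2B^2\varepsilon^{-2}\ln^2(1/\varepsilon).$$

The squared logarithm familiar from multilevel Monte Carlo [10] is thus unavoidable here, even with deterministic inexact gradients and parallel queries.

Now suppose every round lasts $E\le T$ slots and only $\hat g_E$ is used. Apply Theorem 2 to $\lfloor T/E\rfloor$ long slots, with $D'_0=\sigma^2$ and $D'_t=D_E$ for $t\ge1$. Any uplink for this model gives an admissible original uplink: report its first response at ages $1,\dots,E$, and $g$ afterwards. The worst-case error is therefore at least a constant times

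$$B\sigma\max\big\{\sqrt{E/T},\,1/\sqrt E\big\}\ge B\sigma T^{-1/4}.$$

Every such fixed deadline needs order $\varepsilon^{-4}$ slots or more.

## 5. Conclusions

The sum $J_T$ determines the cost of partial updates, and $\Lambda_T$ gives its exact constant under AS3. An optimal server stops at a random index threshold and weights late arrivals by the inverse probability of having waited for them.

The results assume independent rounds, an observed error bound, and a complete aggregate that is unbiased at the broadcast model. They do not analyze drift from local model updates or optimize the channel code. The lower bounds are worst cases over uplinks satisfying (1), so additional known structure may permit smaller errors. Those of Theorems 2 and 4 also require high dimension.

## 6. Appendix

A bar denotes truncation at the cap: $\bar D_t=D_t$ for $t<n$ and $\bar D_n=0$, and likewise for $\bar\delta$ and $\bar\beta$. Let $\phi_j\in\mathbb R^n$ be the unit vector whose first $j$ entries equal $j^{-1/2}$. Summation by parts and monotonicity give

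$$J_n=\sum_{j=1}^n(\bar\beta_{j-1}-\bar\beta_j)\sqrt j\ \ge\ \sqrt n\,\beta_n,\qquad V=\mathbb E\sum_{t=1}^{\zeta}(\bar D_{t-1}-\bar D_t)\lambda_t. \tag{7}$$

### A. Proof of Lemma 1

Given everything except $U$, the event $\{\tau\ge t\}$ has probability $\lambda_1/\lambda_t$ for $t\le\zeta$. Hence $\mathbb E\tau=\lambda_1W$ and $\mathbb EZ=\mathbb E\hat g_\zeta$. On $\{\zeta<n\}$, (1) gives $\hat g_\zeta=g$. The bias is therefore at most $\mathbb E\|g-\hat g_n\|\le\beta_n$.

Let $Z^\circ$ be $Z$ with $\hat g_\zeta$ replaced by $g$, and let $\Delta_1,\dots,\Delta_\zeta$ be the resulting increments. Averaging over $U$,

$$\mathbb E_U\|Z^\circ\|^2=\sum_{s,t\le\zeta}\frac{\lambda_{\min(s,t)}}{\lambda_1}\langle\Delta_s,\Delta_t\rangle=\sum_{t=0}^{\zeta-1}\frac{\lambda_{t+1}-\lambda_t}{\lambda_1}\|g-\hat g_t\|^2. \tag{8}$$

The $t$-th coefficient, including the indicator of $t<\zeta$, is nonnegative and $\mathcal F_t$-measurable. Thus $\mathbb E\|Z^\circ\|^2\le V/\lambda_1$.

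Also, $Z^\circ-Z=\mathbf 1\{\tau=n\}(\lambda_n/\lambda_1)(g-\hat g_n)$, so

$$\mathbb E\|Z^\circ-Z\|^2\le\mathbb E[\lambda_\zeta D_n]/\lambda_1. \tag{9}$$

The triangle inequality in $L^2$ completes the proof. ∎

### B. Proof of Theorem 1

**(a)** Let $a$ satisfy (6). Then $a_u=0$ almost surely for $u>\zeta$. For any weight sequence, conditioning on $\mathcal F_t$ gives

$$V\ge\mathbb E\sum_{t<\zeta}(\lambda_{t+1}-\lambda_t)\sum_{u>t}a_u^2=\mathbb E\sum_{u\le\zeta}\lambda_ua_u^2. \tag{10}$$

By Cauchy–Schwarz, $WV\ge(\mathbb E\sum_u a_u)^2$.

The sequence $c$ in (5) satisfies (6), by (4) and the inequality $c_u^2\le\min_{t\le s<u}\gamma_s$ for $u>t$. In Scheme I, $\lambda_{t+1}>\lambda_t$ implies $\gamma_t=\min_{s\le t}\gamma_s$. On that $\mathcal F_t$-measurable event, $c$ satisfies (6) with equality. So (10) is an equality for $a=c$, and $V=\mathbb E\sum_uc_u=W=\Lambda_n$. Both extremal statements follow.

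**(b)** Take $a=\sum_j(\bar\delta_{j-1}-\bar\delta_j)\phi_j$. By the triangle inequality, its coordinates beyond $t$ have norm at most $\delta_t$. By (7), its expected coordinate sum is $J_n$. Hence $\Lambda_n\ge J_n$.

Next take $\lambda_t=\sqrt t/\delta_{t-1}$. Since $t^{-1/2}\le2(\sqrt t-\sqrt{t-1})$, we have $W\le2J_n$. Since $\bar D_{t-1}-\bar D_t\le2\delta_{t-1}(\bar\delta_{t-1}-\bar\delta_t)$, (7) gives $V\le2J_n$. Hence $\Lambda_n\le2J_n$.

Padding a feasible $a$ with zeros shows $\Lambda_n\le\Lambda_T$. Conversely, truncating a maximizer for cap $T$ gives a feasible sequence for cap $n$. By Cauchy–Schwarz and conditional Jensen, the loss is

$$\mathbb E\sum_{u>n}a_u\le\sqrt T\,\mathbb E\Big(\sum_{u>n}a_u^2\Big)^{1/2}\le\sqrt T\beta_n.$$

**(c)** Put $Y=\mathbb E\sum_{t\le\zeta}(\bar D_{t-1}-\bar D_t)\sqrt{A_t}$. Since $D_{t-1}(A_t-A_{t-1})=1$, every weight sequence satisfies

$$W=\mathbb E\sum_{t\le\zeta}(\bar D_{t-1}-\bar D_t)\sum_{s\le t}\frac{A_s-A_{s-1}}{\lambda_s}.$$

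The inner sum is at least $A_t/\lambda_t$. With (7) and $\lambda_t+A_t/\lambda_t\ge2\sqrt{A_t}$, this gives $W+V\ge2Y$. Applying this to Scheme I shows $Y\le\Lambda_n$.

For Scheme II, the inner sum is at most $\int_0^{A_t}(2x)^{-1/2}dx=\sqrt{2A_t}$. Thus $W\le\sqrt2\,Y=V$, which proves the upper bound.

For tightness, let $D_t=\mathbf 1\{t<X\}$, where $X$ is integer-valued and $\Pr(X>t)=(t+1)^{-1/2}$. Consider two state processes.

1. The states reveal only $D$. Let $r_u=1-\sqrt{u/(u+1)}$ be the hazard rate of $X$. Then $a_u^2=r_u\mathbf 1\{X\ge u\}$ satisfies (6). Hence $\Lambda_n\ge\sum_{u\le n}\sqrt{r_u/u}\sim(\ln n)/\sqrt2$.
2. The first state reveals $X$. Take $\lambda_1=1$ and $\lambda_t=\sqrt\zeta$ for $t\ge2$. This gives $\Lambda_n\le1+\mathbb E\sqrt\zeta\sim(\ln n)/2$.

A rule that observes only $D$ has the same $WV$ in both cases. By (a) and the first case, $WV\ge(1-o(1))(\ln n)^2/2$. This is at least $(2-o(1))\Lambda_n^2$ in the second case. ∎

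**Consequence for the estimator.** In Scheme I, $\gamma_s\ge D_s/n$ implies $\lambda_\zeta D_n\le\sqrt n\,\delta_n$. Put $m=\mathbb E\tau$ and $\Gamma_n=\Lambda_n+(\Lambda_n\sqrt n\,\beta_n)^{1/2}$. Lemma 1 yields

$$\mathbb E\|Z\|^2\le v:=\Gamma_n^2/m,\qquad \Gamma_n\le(2+\sqrt2)J_n. \tag{11}$$

Under AS3, $\Gamma_n\sim\Lambda_n$, and part (b) gives $\Lambda_{\lceil\varepsilon T\rceil}\sim\Lambda_T$ for every fixed $\varepsilon\in(0,1)$. In Scheme II, $\lambda_\zeta D_n\le\sqrt{2n}\,\delta_n$, so the second-moment bound holds with $\sqrt2\,\Gamma_n$.

### C. A hard family of objectives

**Lemma 2.** *Let $1\le\ell\le n$. Put $\kappa=1$ if $\ell=1$ and $\kappa=2$ otherwise, and let $I=\lceil\kappa T/\ell\rceil$. Let $\psi_0,\dots,\psi_n\in\mathbb R^n$ be adapted random vectors such that*

- *$\psi_t=0$ for $t<\ell$;*
- *$\psi_t$ is supported on the first $t$ coordinates;*
- *$\mathbb E[\|\psi_n-\psi_t\|^2\mid\mathcal F_t]\le D_t$.*

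*If $w=\mathbb E\psi_n\neq0$, then for every $M$,*

$$\mathcal R_T^M(L)\ge\frac{B\sum_uw_u}{\sqrt{I\ell+n}}-\frac{4I\|w\|^2}{L}.$$

**Proof.** *The instance.* Let $p=I\ell+n$, and let $e_1,\dots,e_p$ be a uniformly random orthonormal frame in $\mathbb R^d$. For $0\le i\le I$, define the isometry $S_ix=\sum_ux_ue_{i\ell+u}$. With $s=3\|w\|^2/L$, set

$$F(\theta)=\max_\pi\Big\{\sum_{i=0}^I\pi_i\big(\langle S_iw,\theta\rangle-is\big)-\frac1{2L}\Big\|\sum_{i=0}^I\pi_iS_iw\Big\|^2\Big\},$$

where $\pi$ ranges over probability vectors. This is the Moreau envelope of $\max_i(\langle S_iw,\theta\rangle-is)$, so it is convex and $L$-smooth.

The shifted vectors $S_iw$ are linearly independent. Hence the maximizer $\pi(\theta)$ is unique, and $\nabla F(\theta)=\sum_i\pi_i(\theta)S_iw$. Their Gram matrix is deterministic, so $\pi(\theta)$ depends only on the numbers $\langle e_j,\theta\rangle$.

Define the uplink by $\hat g_t=\sum_i\pi_i(\theta)S_i\psi_{\min(t,n)}$ and $g=\hat g_n$. Then $\mathbb Eg=\nabla F(\theta)$, and $\|g-\hat g_t\|\le\|\psi_n-\psi_t\|$ for $t\le n$. The uplink is admissible.

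*An auxiliary game.* At time $u$, a player is given $e_1,\dots,e_{\kappa u}$. After each query $\theta\in\Theta$, it is also given $\langle e_j,\theta\rangle$ for every $j$. It makes at most $MT+1$ queries, counting its output. We claim that every query has inner product $o(1)$ with every frame vector undisclosed at that time. The convergence is in probability as $d\to\infty$, uniformly over players.

We use the rotation argument of [8, 20]. Let $\Pi$ project onto the span of past queries and disclosed vectors. Given the history, each $\Pi e_j$ is known, and the law of the frame is invariant under orthogonal maps fixing this span pointwise. The span grows in two ways.

- A query adds at most one unit direction $z$, orthogonal to the span and determined by the history and the player's own randomness. The conditional mean of $\langle e_j,z\rangle^2$ is at most $1/(d-\operatorname{rank}\Pi)$.
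- Disclosing $e_k$ adds the unit direction $z$ along $e_k-\Pi e_k$. For $j\ne k$, we have $|\langle e_j,z\rangle|=|\langle\Pi e_j,\Pi e_k\rangle|/\sqrt{1-\|\Pi e_k\|^2}$.

The number of steps is bounded independently of $d$. By induction, $\|\Pi e_j\|\to0$ in probability for each undisclosed $e_j$. Queries have norm at most $B$, so the claim follows.

*Simulating a protocol.* For a round opened at time $u$, put $i_0=\lceil\kappa u/\ell\rceil$. The player draws the states itself and answers at age $t$ with $\sum_{i\le i_0}\pi_i(\theta)S_i\psi_{\min(t,n)}$. A nonzero answer requires $t\ge\ell$, and involves indices at most

$$i_0\ell+t\le\kappa u+\ell-1+t\le\kappa(u+t).$$

It therefore uses only disclosed vectors.

For $i\ge i_0$, the vector $S_iw$ involves only vectors undisclosed at time $u$, so $\langle S_iw,\theta\rangle=o(1)$. If $\pi_j(\theta)>0$ for some $j>i_0$, comparing the partial derivatives in $\pi_j$ and $\pi_{i_0}$ gives

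$$(j-i_0)s\le o(1)+2\|w\|^2/L.$$

This contradicts the choice of $s$. With probability tending to one, the simulation therefore agrees with the true uplink throughout.

*The error.* At time $T$, the vector $S_Iw$ involves only undisclosed vectors. Taking $\pi_I=1$ gives $F(\hat\theta)\ge-Is-\|w\|^2/(2L)-o(1)$ with probability tending to one. On the other hand,

$$F\Big(-\frac B{\sqrt p}\sum_{j\le p}e_j\Big)\le-\frac{B\sum_uw_u}{\sqrt p}.$$

The optimality gap is always nonnegative. Averaging over the frame and letting $d\to\infty$ proves the lemma. ∎

### D. Proof of Theorem 2

*Lower bound.* Apply Lemma 2 with $\ell=1$ and $\psi_t=(c_1,\dots,c_t,0,\dots,0)$, and let $L\to\infty$. For all $n$ and $M$,

$$\mathcal R_T^M\ge B\Lambda_n/\sqrt{T+n}. \tag{12}$$

If $D$ is deterministic, so are $c$ and the uplink.

*Upper bound.* Run Algorithm 1 from $\theta_1=0$ with a constant step $\eta$. Let $\nu$ be the number of rounds started before time $T$. For the analysis, let the last of them finish. The event $\{\nu\ge r\}$ and the model $\theta_r$ are determined before round $r$, whose length $\tau_r$ has conditional mean $m$. Hence $m\,\mathbb E\nu=\mathbb E\sum_{r\le\nu}\tau_r\le T+n$.

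Put $f_r=F(\theta_r)-F(\theta^*)\ge0$. Convexity gives

$$T\,\big(\mathbb EF(\hat\theta)-F(\theta^*)\big)\le\mathbb E\sum_{r\le\nu}\tau_rf_r=m\,\mathbb E\sum_{r\le\nu}f_r. \tag{13}$$

Nonexpansiveness of the projection gives

$$\sum_{r\le\nu}\langle Z_r,\theta_r-\theta^*\rangle\le\frac{\|\theta_1-\theta^*\|^2}{2\eta}+\frac\eta2\sum_{r\le\nu}\|Z_r\|^2. \tag{14}$$

By Lemma 1, each term on the left has conditional mean at least $f_r-2B\beta_n$. Using (11), the right side of (13) is at most $mB^2/(2\eta)+(T+n)(\eta v/2+2B\beta_n)$. Optimizing $\eta$ yields, for $n\le T$,

$$\mathcal R_T^1\le B\Gamma_n\frac{\sqrt{T+n}}{T}+4B\beta_n. \tag{15}$$

Taking $n=T$ in (12) and (15) proves the finite-time bounds, since $\sqrt2(2+\sqrt2)+4<9$.

Under AS3, take $n=\lceil\varepsilon T\rceil$. Then $\Gamma_n\sim\Lambda_n\sim\Lambda_T$ and $\sqrt T\beta_n=o(\Lambda_T)$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves the exact constant. Neither bound depends on $M$. ∎

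### E. Proof of Theorem 3

*Lower bound.* Fix $n$ and $\rho\in(0,1)$, and define $b>0$ by $n(2\mu b/\Lambda_n)^2=1-\rho^2$. Let $\Theta=[-b,b]$ and $F(\theta)=\frac\mu2(\theta-\vartheta)^2$, with $\vartheta\in\Theta$ unknown. With independent standard normal variables $\xi_u$, set

$$\hat g_t=\sum_{u\le\min(t,n)}c_u\Big(\frac{\mu(\theta-\vartheta)}{\Lambda_n}+\rho\xi_u\Big),\qquad g=\hat g_n.$$

Then $\mathbb Eg=F'(\theta)$. Since $(\sum_{u>t}c_u)^2\le n\sum_{u>t}c_u^2$, (6) gives

$$\mathbb E[(g-\hat g_t)^2\mid\mathcal F_t]\le\big(\rho^2+n(2\mu b/\Lambda_n)^2\big)D_t=D_t.$$

The law of the states does not depend on $\vartheta$. Whatever the trigger, each slot can be simulated from one fresh sample of $\mathcal N(\vartheta,\rho^2\Lambda_n^2/\mu^2)$.

The van Trees inequality [21], with a squared-cosine prior, gives the following. An estimator of a mean in $[-b,b]$ from $T$ Gaussian samples of variance $\sigma_0^2$ has worst-case squared error at least $(T/\sigma_0^2+\pi^2/b^2)^{-1}$. Optimizing $\rho$ yields

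$$\mathcal S_T\ge\frac{\Lambda_n^2}{\mu^2(\sqrt T+2\pi\sqrt n)^2}.$$

Take $n=T$ for the finite-time bound, and $n=\lceil\varepsilon T\rceil$ for the exact constant. For these objectives, the optimality gap equals $\mu/2$ times the squared error.

*Upper bound for every $T$.* We restart in doubling epochs, as in [22]. In an epoch of length $n$, run Algorithm 1 with cap $n$ and step $\eta=4m/(\mu n)$. By strong convexity, each term on the left of (14) has conditional mean at least

$$f_r+\tfrac\mu2\|\theta_r-\theta^*\|^2-\beta_n\|\theta_r-\theta^*\|\ge f_r-\beta_n^2/(2\mu).$$

Also, $\|\theta_1-\theta^*\|^2\le2f_1/\mu$. By (11), (13) and (14), the expected gap of the epoch's output is at most

$$\frac{f_1}4+\frac{4\Gamma_n^2+n\beta_n^2}{\mu n}\le\frac{f_1}4+\frac{48J_T^2}{\mu n}.$$

Use lengths $1,2,4,\dots$, starting each epoch at the previous output. The initial gap is at most $D_0/(2\mu)\le J_T^2/(2\mu)$. By induction, the expected gap after the epoch of length $n$ is at most $96J_T^2/(\mu n)$. The last complete epoch has $n\ge T/4$. This gives gap at most $384J_T^2/(\mu T)$ and squared error at most $768J_T^2/(\mu^2T)$.

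*Exact constant.* Fix a small $\varepsilon>0$. Spend $\lceil\varepsilon T\rceil$ slots on the preceding method, and keep its output as a fallback. Then set $n=\lceil\varepsilon^4T\rceil$ and $\mu'=(1-\varepsilon)\mu$. Run $R=\lfloor(1-3\varepsilon)T/m\rfloor$ fresh rounds with $\eta_r=1/(\mu'r)$. Output $\theta_{R+1}$ if they finish in time, and the fallback otherwise.

For the analysis, complete all $R$ rounds and put $\Delta_r=\mathbb E\|\theta_r-\theta^*\|^2$. Strong convexity gives $\langle\mathbb Eg,\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$. We also have $2\beta_nx\le2\varepsilon\mu x^2+\beta_n^2/(2\varepsilon\mu)$ for all $x$. Therefore

$$\Delta_{r+1}\le\Big(1-\frac2r\Big)\Delta_r+\frac{v}{\mu'^2r^2}+\frac kr,\qquad k=\frac{\beta_n^2}{2\varepsilon\mu\mu'}.$$

Induction yields $\Delta_{R+1}\le v/(\mu'^2R)+k$. For large $T$, we have $Rm\ge(1-4\varepsilon)T$, and AS3 gives $k=o(\Lambda_T^2/T)$. By (11),

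$$\Delta_{R+1}\le\big(1+O(\varepsilon)+o(1)\big)\frac{\Lambda_T^2}{\mu^2T}.$$

The total length of the $R$ rounds has variance at most $Rmn\le Tn$. By Chebyshev's inequality, they overrun with probability at most $n/(\varepsilon^2T)\le2\varepsilon^2$ for large $T$. This event is independent of the fallback, whose mean squared error is $O(J_T^2/(\mu^2\varepsilon T))$. The fallback therefore contributes $O(\varepsilon)\Lambda_T^2/(\mu^2T)$. Let $\varepsilon\to0$. ∎

### F. Proof of Theorem 4

Write $x_\ell=LB^2\ell^2/T^2$ and $y_\ell=BK_\ell/\sqrt T$, and use the cap $n=T$. For $\ell<T$, summation by parts gives

$$K_\ell=\sum_{j=\ell+1}^T(\bar\beta_{j-1}-\bar\beta_j)\sqrt j\ \ge\ \sqrt{\ell+1}\,\beta_\ell.$$

Also, $K_\ell\ge K_T=\sqrt T\beta_T$ for all $\ell\le T$.

*Lower bound.* Fix $1\le\ell\le T$ with $K_{\ell-1}>0$, and fix $\rho\in(0,1]$. Apply Lemma 2 to

$$\psi_t=\rho\sum_{\ell\le j\le t}(\bar\delta_{j-1}-\bar\delta_j)\phi_j.$$

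The triangle inequality gives $\|\psi_T-\psi_t\|\le\delta_t$, so the hypotheses hold. We have $\sum_uw_u=\rho K_{\ell-1}$ and $\|w\|\le\rho\beta_{\ell-1}\le\rho K_{\ell-1}/\sqrt\ell$. Also, $I\le3T/\ell$ and $I\ell+n\le4T$. With $y=\rho y_{\ell-1}$, the lemma gives

$$\mathcal R_T^M(L)\ge y/2-12y^2/x_\ell.$$

Choosing $y=\min(y_{\ell-1},x_\ell/48)$ yields

$$\mathcal R_T^M(L)\ge\min(x_\ell,y_{\ell-1})/192. \tag{16}$$

We also have $\mathcal R_T^M(L)\ge y_T$. To see this, take $d=1$, $F(\theta)=\pm\beta_T\theta$ and $g=\pm\delta_T$, with $\hat g_t=0$ for $t\le T$ and $\hat g_t=g$ afterwards. The sign is never observed, so the average gap is $B\beta_T=y_T$.

If $x_T<y_T$, the minimum in the theorem is at most $2y_T$. Otherwise, let $\ell$ be the first index with $x_\ell\ge y_\ell$. Then $\ell\ge1$ and $y_{\ell-1}>x_{\ell-1}$, so the minimum is at most $2\min(x_\ell,y_{\ell-1})$. Now (16) applies.

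*An accelerated method.* Suppose gradient estimates have conditional bias at most $\beta$ and conditional mean squared error at most $\sigma_1^2$. We use the method of [23]. Put $\alpha_r=r(r+1)/2$, fix $\omega\ge4L$, start from $z_0=\bar\theta_0=0$, and iterate

$$\theta_r=\frac{\alpha_{r-1}\bar\theta_{r-1}+rz_{r-1}}{\alpha_r},\qquad z_r=\mathrm{Proj}_\Theta\Big(z_{r-1}-\frac r\omega Z_r\Big),\qquad \bar\theta_r=\frac{\alpha_{r-1}\bar\theta_{r-1}+rz_r}{\alpha_r}.$$

Let $\xi_r=Z_r-\nabla F(\theta_r)$ and $Q_r=\alpha_r(F(\bar\theta_r)-F(\theta^*))$. Smoothness and convexity give

$$Q_r-Q_{r-1}\le r\langle\nabla F(\theta_r),z_r-\theta^*\rangle+L\|z_r-z_{r-1}\|^2.$$

By the projection inequality and Young's inequality, the right side is at most

$$\frac\omega2\big(\|z_{r-1}-\theta^*\|^2-\|z_r-\theta^*\|^2\big)+\frac{r^2\|\xi_r\|^2}{\omega}+r\langle\xi_r,\theta^*-z_{r-1}\rangle.$$

Summing over $r\le R$ with $\omega=4L+\sigma_1R^{3/2}/B$ yields

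$$\mathbb EF(\bar\theta_R)-F(\theta^*)\le\frac{4LB^2}{R^2}+\frac{3B\sigma_1}{\sqrt R}+2B\beta. \tag{17}$$

*Upper bound.* The case $\ell=0$ is Theorem 2, so let $\ell\ge1$. Open $M$ rounds at the same model and average their partial aggregates. By (1), $\|\mathbb E\hat g_t-\mathbb Eg\|\le\beta_t$ and $\mathbb E\|\hat g_t\|^2\le4D_0$. The average thus acts as a single round with complete aggregate $\nabla F(\theta)$ and deterministic root-mean-square error bound

$$\beta'_t=(\beta_t^2+4D_0/M)^{1/2}.$$

Let $K'$ be $K_\ell$ computed from $\beta'$, so that $K'\to K_\ell$ as $M\to\infty$.

If $\ell>T/3$, run one averaged round for $T$ slots. Then (17), with $R=1$ and $\sigma_1=\beta=\beta'_T\le K'/\sqrt T$, gives the result.

If $\ell\le T/3$, use the deterministic weights

$$\lambda_t=1\quad(1\le t\le\ell),\qquad \lambda_t=\frac{2K'\sqrt t}{\ell\,\beta'_{t-1}}\quad(\ell<t\le T).$$

They are nondecreasing, and $\mathbb E(\tau-\ell)=\sum_{t>\ell}1/\lambda_t\le\ell$. Subtracting $\|g\|^2$ from (8) removes its $t=0$ term. Summation by parts then gives

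$$\mathbb E\|Z^\circ-\nabla F(\theta)\|^2\le\sum_{t=\ell+1}^T\big((\bar\beta'_{t-1})^2-(\bar\beta'_t)^2\big)\lambda_t\le\frac{4K'^2}{\ell}.$$

By (9), $\mathbb E\|Z-Z^\circ\|^2\le2K'^2/\ell$. Thus (17) applies with $\sigma_1^2=12K'^2/\ell$ and $\beta=K'/\sqrt T$. With $R=\lfloor T/(3\ell)\rfloor$, its right side is $O(x_\ell+BK'/\sqrt T)$.

It remains to meet the time limit. The round lengths depend only on the variables $U$, so they can be drawn in advance. By Markov's inequality, their sum is at most $3R\ell\le T$ with probability at least $1/2$. Draw them conditionally on this event. Since the gap is nonnegative, its expectation at most doubles. Letting $M\to\infty$ completes the proof. ∎
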